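# The Size of Candidate Sets in Divide-and-Conquer Subgoal Ordering: A Threshold at *e* for Monotone Subgoal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjunctive goal can be ordered by splitting it into independent subsets, keeping some candidate orderings of each subset, and merging the candidates. The candidates are chosen without knowledge of the rest of the goal. We ask how many are needed if the result may cost $\rho$ times the minimum. We study *monotone* subsets, in which the number of solutions and the total work of a subgoal move in one common direction as more subgoals are placed before it. For a monotone subset of $d$ subgoals, the worst-case number of candidates is $d!$ when $\rho=1$, is $2^{\Theta(d)}$ for every fixed $\rho$ strictly between $1$ and $e=2.718\ldots$, and is bounded independently of $d$ when $\rho>e$. More exactly, the best ratio that $m$ candidates can guarantee for all monotone subsets is $(1+1/m)^{m+1}$. This guarantee does not deteriorate with the number of subsets merged. Without monotonicity, all $d!$ orderings can be needed for any prescribed ratio.

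## 1. Introduction

The time needed to find all solutions of a conjunctive goal depends on the order of its subgoals. When the subgoals share no variables, sorting finds a cheapest order (Simon & Kadane, 1975; Natarajan, 1987). Otherwise some form of search is used (Smith & Genesereth, 1985).

Ledeniov and Markovitch (1998) combined the two approaches in their Divide-and-Conquer (DAC) algorithm, which orders mutually independent subsets separately and merges the results. They noticed an obstacle that ordinary merge sorting does not meet: the best internal order of a subset depends on the subgoals with which it is later merged. Their algorithm therefore keeps a *candidate set* of orderings for each subset, and its running time is governed by the sizes of these sets.

In this paper we ask how large a candidate set has to be. We allow any method of choosing candidates that looks only at the subset itself, and we allow the final ordering to cost $\rho$ times the minimum.

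For unrestricted control values, we show that no ordering can be discarded in the worst case, however large $\rho$ is. The situation is very different for *monotone* subsets, defined in Section 2.3. This class includes correlated tests with fixed costs, generators with fixed costs, and the example that motivated candidate sets in the DAC algorithm. Table 1 summarizes the answer.

| Permitted ratio $\rho$ | Candidates needed in the worst case |
|---|---|
| $\rho=1$ | $d!$ |
| $\rho=1+\varepsilon$, at most a fixed constant below $e$ | $(2+\min\{d,1/\varepsilon\})^{\Theta(d)}$ |
| fixed $\rho>e$ | the least $m$ with $(1+1/m)^{m+1}\le\rho$ |

Table 1: Candidate sets for monotone subsets of at most $d$ subgoals, for large $d$.

Thus one candidate guarantees ratio $4$, two guarantee $27/8$, and five guarantee less than $3$. Ratio $2.7$ requires exponentially many. The lower bounds use no complexity assumptions.

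Section 2 states the problem and the main theorem, and reviews related work. Section 3 constructs small candidate sets. Section 4 proves the lower bounds. Section 5 contains a discussion and conclusions.

## 2. Background: Candidate Sets and Their Contexts

We first fix the cost model, and then define the candidate sets and the subgoal sets that we study.

### 2.1 Conventions and Assumptions

Calligraphic letters denote sets, and vectors denote sequences of distinct subgoals. A sequence also stands for the set of its elements.

A set $\mathcal S$ of subgoals comes with a table of positive *control values*. For $\mathcal B\subseteq\mathcal S$, the value $N(\mathcal B)$ is the average number of solutions of $\mathcal B$, with $N(\emptyset)=1$. For $A\notin\mathcal B$, the value $c(A|\mathcal B)$ is the average cost of one call of $A$ after $\mathcal B$. The *work* of $A$ after $\mathcal B$ is
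$$w(A|\mathcal B)=N(\mathcal B)\,c(A|\mathcal B).$$
The cost of a sequence is
$$Cost(\langle A_1,\ldots,A_r\rangle)=\sum_{i=1}^r w(A_i|\{A_1,\ldots,A_{i-1}\}).$$
This is Equation 5 of Ledeniov and Markovitch (1998). We call the $i$-th term the *charge* of $A_i$. An ordering of $\mathcal S$ of least cost is *minimal*.

Disjoint subsets are *mutually independent* if $N$ is the product of their separate solution counts, and $c(A|\mathcal B)$ depends only on the part of $\mathcal B$ in the subset of $A$. The *projection* of an ordering on a subset is obtained by deleting all other subgoals. A subgoal that is independent of all others is described by two numbers, its cost and its number of solutions.

Define
$$cn(A|\mathcal B)=\frac{N(\mathcal B\cup\{A\})-N(\mathcal B)}{w(A|\mathcal B)}.$$
This value is unaffected by subgoals from other independent subsets. We use the following known exchange rule (Ledeniov & Markovitch, 1998, Lemma 2).

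**Lemma 1** *Let $A$ immediately precede $A'$ in an ordering, and let them belong to different mutually independent subsets. If $A$ has the larger $cn$ value, then transposing them lowers the cost.*

### 2.2 Approximately Valid Candidate Sets

**Definition:** A *context* of a set $\mathcal A$ is any set $\mathcal Z$ of further subgoals, with arbitrary control values, such that $\mathcal A$ and $\mathcal Z$ are mutually independent. Let $\mathcal C$ be a set of orderings of $\mathcal A$, and let $\rho\ge1$.

1. $\mathcal C$ is *$\rho$-valid* if, for every context $\mathcal Z$, some ordering of $\mathcal A\cup\mathcal Z$ has its projection on $\mathcal A$ in $\mathcal C$ and costs at most $\rho$ times the minimum.

2. $\mathcal C$ is *$\rho$-safe* if, for every context $\mathcal Z$, every ordering of $\mathcal A\cup\mathcal Z$ can be rearranged so that:
   - its projection on $\mathcal A$ belongs to $\mathcal C$, and its projection on $\mathcal Z$ is unchanged;
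   - no charge of a subgoal of $\mathcal Z$ increases;
   - the total charge of $\mathcal A$ is multiplied by at most $\rho$.

A $\rho$-safe set is $\rho$-valid. Our constructions give safe sets, while our lower bounds apply to all valid sets. Safe sets have the advantage that their errors do not accumulate in a merge.

**Proposition 1** *Let $\mathcal S$ be partitioned into any number of mutually independent subsets, each with a $\rho$-safe candidate set. Then some ordering of $\mathcal S$ projects to a candidate on every subset and costs at most $\rho$ times the minimum.*

**Proof:** Start with a minimal ordering, and rearrange it once for each subset. The total charge of a subset is multiplied by at most $\rho$ in its own step. The other steps neither increase this charge nor change the projection on the subset. □

### 2.3 Monotone Sets of Subgoals

**Definition:** A set of subgoals is *contracting* if $N(\mathcal B)$ and every $w(A|\mathcal B)$ are non-increasing as $\mathcal B$ grows. It is *expanding* if they are all non-decreasing. It is *monotone* if it is contracting or expanding.

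Suppose that each subgoal has at most one solution per call, and that additional bindings never make a call slower. Then averages over any distribution of queries give a contracting table, whatever the correlations between the subgoals. If $c(A|\mathcal B)$ does not depend on $\mathcal B$, monotonicity of $N$ alone suffices. The same is true when cost is the sum of intermediate result sizes, that is, when $w(A|\mathcal B)=N(\mathcal B\cup\{A\})$.

**Example 1** Figure 9 of Ledeniov and Markovitch (1998) gives a pair $\{a1,a2\}$ whose best order differs in two contexts. Each subgoal has two solutions, and the pair has four. The work of $a1$ rises from $2$ to $4$ when it is placed second, and that of $a2$ rises from $5$ to $6$. The pair is therefore expanding.

Let $M(d,\rho)$ be the least number such that every monotone set of at most $d$ subgoals has a $\rho$-valid set of at most that size. Put
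$$\rho_m=(1+1/m)^{m+1},\qquad \rho_\infty=e.$$
The numbers $\rho_m$ decrease strictly to $e$. Our main result is the following.

**Theorem 1**

1. *$M(d,1)=d!$.*
2. *Fix $\bar\rho<e$. For all sufficiently large $d$ and all $\varepsilon>0$ with $1+\varepsilon\le\bar\rho$,*
$$\ln M(d,1+\varepsilon)=\Theta\big(d\,\ln(2+\min\{d,1/\varepsilon\})\big),$$
*where the constants and the lower limit on $d$ depend only on $\bar\rho$.*
3. *Let $\rho>e$, and let $m$ be the least positive integer with $\rho_m\le\rho$. Then $M(d,\rho)\le m$ for all $d$, with equality for all sufficiently large $d$.*

The next lemma allows us to consider only contracting sets. Define the *reversed table* of a set $\mathcal S$ by
$$N^*(\mathcal B)=\frac{N(\mathcal S\setminus\mathcal B)}{N(\mathcal S)},\qquad
w^*(A|\mathcal B)=\frac{w(A\,|\,\mathcal S\setminus(\mathcal B\cup\{A\}))}{N(\mathcal S)}.$$

**Lemma 2** *Reversal exchanges contracting and expanding sets. A candidate set is $\rho$-valid ($\rho$-safe) iff its orderings, read backwards, form a $\rho$-valid ($\rho$-safe) set for the reversed table.*

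**Proof:** The first claim is immediate. Reversing twice restores the table, and reversing $\mathcal A\cup\mathcal Z$ is the same as reversing $\mathcal A$ and $\mathcal Z$ separately. When an ordering of $\mathcal A\cup\mathcal Z$ is read backwards under the reversed table, every charge is divided by the same number $N(\mathcal A\cup\mathcal Z)$. □

### 2.4 Related Work

Once an ordering of each independent subset is fixed, their cheapest interleaving is found by merging blocks according to their $cn$ values (Simon & Kadane, 1975; Monma & Sidney, 1979). The DAC algorithm adds sufficient conditions for discarding orderings without losing optimality. We know of no earlier bounds on the number of orderings that must remain.

The constants $4$ and $e$ are familiar from *doubling*. They are the optimal deterministic and randomized ratios for online bidding (Chrobak, Kenyon, Noga, & Young, 2008), and they occur in general incremental approximation schemes (Lin, Nagarajan, Rajaraman, & Williamson, 2010). The closest result is that of Epstein et al. (2012), who prove these ratios optimal for sequencing jobs before the breakdowns of the machine are known. Our Algorithm 1 is doubling with $m$ equally spaced offsets, and the use of bidding for lower bounds also comes from this literature.

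These results concern one sequence, possibly a random one. A candidate set is a list whose best member is selected *after* the context is revealed. In bidding, such a selection makes the ratio tend to $1$ as the list grows (see Angelopoulos, Dürr, Jin, Kamali, & Renault, 2020). Theorem 1 shows that for subgoals the ratio stops at $e$ until the list becomes exponentially long.

Algorithm 2 uses rounding of completion times, a standard device in scheduling (Afrati et al., 1999). Its new ingredient is a counting argument that does not depend on the magnitudes of the control values. A duality similar to Lemma 2 appears in the work of Fokkink, Lidbetter, and Végh (2019). Local guarantees that survive composition, as in Proposition 1, have been studied for independent decision processes by Whittle (1980) and by Chawla, Christou, Harlev, and Scully (2024).

## 3. Building Small Candidate Sets

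Throughout this section $\mathcal A$ is a contracting set of $d$ subgoals. We first give a condition for safety that does not mention contexts. We then satisfy this condition in two ways.

To *append* a sequence means to add, in order, those of its subgoals that have not yet been placed. Since work is non-increasing, the cost of appending a given sequence cannot rise when the set already placed grows. We use this fact repeatedly.

### 3.1 Replacing an Ordering by a Candidate

**Definition:** Let $\vec O=\langle A_1,\ldots,A_d\rangle$ have prefixes $\vec P_1,\ldots,\vec P_d$, and let $\vec O_1,\ldots,\vec O_m$ be orderings of $\mathcal A$. For $i<d$, let $\vec P_{a,i}$ be the shortest prefix of $\vec O_a$ with $N(\vec P_{a,i})\le N(\vec P_i)$. Let $\vec P_{a,d}=\vec O_a$. The list $\vec O_1,\ldots,\vec O_m$ *$\rho$-covers* $\vec O$ if
$$\frac1m\sum_{a=1}^m Cost(\vec P_{a,i})\le\rho\,Cost(\vec P_i)\qquad(1\le i\le d).$$

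Since $N$ is non-increasing, the prefixes $\vec P_{a,i}$ exist, and their lengths are non-decreasing in $i$.

**Lemma 3** *If every ordering of $\mathcal A$ is $\rho$-covered by some list of members of $\mathcal C$, then $\mathcal C$ is $\rho$-safe.*

**Proof:** Let $\vec G$ be an ordering of $\mathcal A\cup\mathcal Z$, with projection $\vec O$ on $\mathcal A$, and take a list that covers $\vec O$.

Let $\vec Q_i$ be the sequence of context subgoals that precede $A_i$ in $\vec G$. Among the prefixes of $\vec Q_i$, including the empty one, let $\vec Q'_i$ be the shortest with the least value of $N$. Write $g_i=N(\vec Q'_i)$ and $g_{d+1}=0$. The lengths of the $\vec Q'_i$ are non-decreasing, the numbers $g_i$ are non-increasing, and $g_i\le N(\vec Q_i)$.

For each $a$, build $\vec G_a$ from the projection of $\vec G$ on $\mathcal Z$ by inserting the segment $\vec P_{a,i}\setminus\vec P_{a,i-1}$ just after $\vec Q'_i$. Here $\vec P_{a,0}$ is empty, and segments inserted at the same place appear in order of $i$. The projection of $\vec G_a$ on $\mathcal A$ is $\vec O_a$.

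A context subgoal preceded by exactly $i$ subgoals of $\mathcal A$ in $\vec G$ is preceded by at least $\vec P_{a,i}$ in $\vec G_a$. Its charge therefore does not increase. The total charge of $\mathcal A$ in $\vec G_a$ is
$$\sum_i g_i\big(Cost(\vec P_{a,i})-Cost(\vec P_{a,i-1})\big)=\sum_i(g_i-g_{i+1})\,Cost(\vec P_{a,i}).$$
All the coefficients on the right are non-negative. Hence the average over $a$ is at most
$$\rho\sum_i(g_i-g_{i+1})\,Cost(\vec P_i)=\rho\sum_i g_i\,w(A_i|\vec P_{i-1}).$$
This is at most $\rho$ times the total charge of $\mathcal A$ in $\vec G$. Some $\vec G_a$ is no worse than the average. □

### 3.2 A Fixed Number of Candidates

For a budget $x>0$, let $Best(x)$ be a sequence with the least value of $N$ among all sequences of cost at most $x$. If a complete ordering of $\mathcal A$ fits the budget, we choose a complete one. Thus $Best(x)$ is empty for small $x$ and complete for large $x$.

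---

**Algorithm 1**

Let $q=1+1/m$. For $a=1,\ldots,m$, build $\vec O_a$ by appending the sequences $Best(q^{a+jm})$ in increasing order of $j\in\mathbb Z$. Return $\{\vec O_1,\ldots,\vec O_m\}$.

---

**Theorem 2** *Every monotone set has a $\rho_m$-safe set of at most $m$ candidates.*

**Proof:** By Lemmas 2 and 3, it suffices to show that for a contracting set the output of Algorithm 1 $\rho_m$-covers every ordering $\vec O$.

Fix a prefix $\vec P_i$ of $\vec O$, of cost $x$. Follow $\vec O_a$ through its first budget that is at least $x$. The prefix obtained has at most $N(\vec P_i)$ solutions, and it is complete if $i=d$. It therefore contains $\vec P_{a,i}$. Its cost is at most the sum of the budgets used.

Let $q^r$ be the least integer power of $q$ that is at least $x$. Together, the $m$ candidates use each power of $q$ up to $q^{r+m-1}$ exactly once. The average cost is thus at most
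$$\frac1m\cdot\frac{q^{r+m}}{q-1}=q^{r+m}<q^{m+1}x=\rho_m x.\qquad\square$$

### 3.3 Candidates for Ratios Close to One

Rounding alone does not give a small candidate set, because the subgoals may be distributed among the cost scales in too many ways. We therefore spend a small extra budget at each scale on placing as many subgoals as possible. If many different subsets are affordable at one scale, the following lemma shows that they have large unions. The extra budget then removes many subgoals at the following scales.

**Lemma 4** *Let $\mathcal R$ be a non-empty family of subsets of a finite set. Let $u_j$ be the largest size of a union of at most $2^j$ of its members. Then*
$$\ln|\mathcal R|\le2\sum_{j\ge0}2^{-j}u_j.$$

**Proof:** Choose a member of $\mathcal R$ uniformly at random, and let $p_A$ be the probability that it contains $A$. Ignore elements with $p_A=0$. Subadditivity of entropy gives
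$$\ln|\mathcal R|\le\sum_A p_A\big(1+\ln(1/p_A)\big).$$
The expected size of the union of $2^j$ independent choices is at most $u_j$, so
$$u_j\ge\sum_A\big(1-(1-p_A)^{2^j}\big)\ge\frac12\sum_A\min\{1,2^jp_A\}.$$
Finally, for $0<p\le1$ and $J=\lfloor\log_2(1/p)\rfloor$,
$$\sum_{j\ge0}\min\{2^{-j},p\}=(J+1)p+2^{-J}\ge(J+2)p\ge p\big(1+\ln(1/p)\big).$$
The three inequalities together prove the lemma. □

Let $0<\varepsilon\le2$, and let $L=2^\ell$ be the least power of two with $L\ge2/\varepsilon$. Given an ordering $\vec O$, the *finishing time* of a subgoal is the cost of the prefix that ends with it. For each $t\in\mathbb Z$, divide $(2^t,2^{t+1}]$ into $L$ half-open intervals of equal length, called the *slots* of phase $t$.

---

**Algorithm 2** (rounding an ordering $\vec O$)

Start with the empty sequence. For each phase $t$, in increasing order:

1. Take the slots of the phase in increasing order. For each slot, collect the unplaced subgoals whose finishing times in $\vec O$ lie in it, and append them in a cheapest order.
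2. Append a longest sequence of unplaced subgoals that adds at most $2^t/L$ to the cost.

---

Ties are broken lexicographically, using a fixed numbering of the subgoals. Only a finite range of phases can place any subgoal, and this range depends only on the table.

**Theorem 3** *For $0<\varepsilon\le2$, every monotone set of $d$ subgoals has a $(1+\varepsilon)$-safe set of at most $(32/\varepsilon)^{7d}$ candidates.*

**Proof:** By Lemma 2, assume that the set is contracting. Let $\mathcal C$ consist of the outputs of Algorithm 2 on all orderings $\vec O$.

*Safety.* Consider a prefix of $\vec O$ whose cost $x$ lies in a slot of phase $t$. After this slot, the output contains every subgoal of the prefix. The subgoals appended for any slot cost no more than their charges in $\vec O$, since their order in $\vec O$ is one of the available orders. So Step 1 has spent at most $x+2^t/L$ in total. Step 2 has spent at most $\sum_{t'<t}2^{t'}/L=2^t/L$. The sum is at most $(1+2/L)x\le(1+\varepsilon)x$. Hence the output alone $(1+\varepsilon)$-covers $\vec O$, and Lemma 3 applies.

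*Size.* Let $\mathcal B_t$ be the set placed before phase $t$, and let $\mathcal D_t$ be the set placed by Step 1 of this phase. These two sets determine $\mathcal B_{t+1}$. Let $\mathcal R_t$ be the family of subsets of $\mathcal A\setminus\mathcal B_t$ that can be appended to $\mathcal B_t$, in some order, at cost at most $2^{t+1}$. Then $\mathcal D_t\in\mathcal R_t$.

Consider the finite tree of all successive choices $\mathcal D_t\in\mathcal R_t$, each followed by Step 2. Fix a path from the root to a leaf.

Let $\mathcal U$ be a union of at most $2^j$ members of $\mathcal R_t$. It can be appended to $\mathcal B_t$, or to any larger set, at cost at most $2^{t+1+j}$. This equals the budget of Step 2 in phase $t+1+j+\ell$. That step therefore places at least as many subgoals as then remain in $\mathcal U$. Consequently,
$$|\mathcal U|\le|\mathcal B_{t+j+\ell+2}|-|\mathcal B_t|.$$
The sum of the right side over all $t$ is $(j+\ell+2)d$. By Lemma 4,
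$$\sum_t\ln|\mathcal R_t|\le2d\sum_{j\ge0}2^{-j}(j+\ell+2)=4d(\ell+3).$$
A walk from the root that chooses children uniformly at random thus reaches each leaf with probability at least $e^{-4d(\ell+3)}$. So there are at most $e^{4d(\ell+3)}$ leaves.

An output is determined by its leaf and by the slot number, within its phase, of each subgoal placed in Step 1. Since $e^4<2^6$ and $L<4/\varepsilon$,
$$|\mathcal C|\le L^d e^{4d(\ell+3)}\le(8L)^{7d}\le(32/\varepsilon)^{7d}.\qquad\square$$

## 4. Lower Bounds on Candidate Sets

The contexts in this section consist only of single subgoals that are independent of all others. The *context factor* of a position in an ordering is the product of the numbers of solutions of the context subgoals before it.

### 4.1 Ratios Close to One

We construct a set in which more expensive subgoals are also more selective. The two effects are balanced, so that a small change in the context can favor any permutation.

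**Theorem 4** *For all $s\ge2$ and $h\ge1$ there is a contracting set of $sh$ subgoals for which every $\rho$-valid set with $\rho<1+1/(400s^6)$ has at least $(s!/4)^{h/2}$ members. When $h=1$, every $1$-valid set contains all $s!$ orderings.*

**Proof:** First let $h=1$ and $\eta=1/(10s^2)$. For $\mathcal B\subseteq\{A_1,\ldots,A_s\}$, let $\Sigma(\mathcal B)$ be the sum of its indices. Define the contracting table
$$N(\mathcal B)=3^{-|\mathcal B|}\big(1-\eta\,\Sigma(\mathcal B)\big),\qquad w(A_i|\mathcal B)=1+\eta i.$$
Given a permutation $\pi$, put $\theta_j=\eta(\pi(j+1)-\pi(j))$. The context of $\pi$ consists of $Z_1,\ldots,Z_{s-1}$, where $Z_j$ has
$$\frac{s-j}{s+1-j}\ \text{ solutions and cost }\ \frac{3^j(1-\theta_j)}{s+1-j}.$$
We have $\eta\Sigma(\mathcal B)\le0.075$, $\eta i\le0.05$ and $|\theta_j|\le0.05$. For $|\mathcal B|=j-1$ it follows that
$$-3^j\,cn(A_i|\mathcal B)=\frac{2-2\eta\Sigma(\mathcal B)+\eta i}{1+\eta i}\in[1.7,\,2],\qquad -3^j\,cn(Z_j)=\frac1{1-\theta_j}\in[0.9,\,1.1].\tag{1}$$

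Fix a projection $\langle A_{\sigma(1)},\ldots,A_{\sigma(s)}\rangle$. Its $cn$ values increase, by Equation 1. By Lemma 1, a cheapest ordering with this projection is sorted by $cn$. It is therefore
$$\langle A_{\sigma(1)},Z_1,A_{\sigma(2)},\ldots,Z_{s-1},A_{\sigma(s)}\rangle.$$
The context factor at $A_{\sigma(j)}$ and at $Z_j$ is $(s+1-j)/s$. With $\Sigma_j=\sigma(1)+\cdots+\sigma(j)$, the cost is
$$F_\pi(\sigma)=\frac{s+1}2+\frac\eta s\sum_{j=1}^s\Sigma_j+\frac1s\sum_{j=1}^{s-1}(1-\theta_j)(1-\eta\Sigma_j)\le2s.$$
Since $\Sigma_s$ is fixed, the part that depends on $\sigma$ is
$$\frac\eta s\sum_{j<s}\theta_j\Sigma_j=\frac{\eta^2}s\Big(\pi(s)\Sigma_s-\sum_{j=1}^s\pi(j)\sigma(j)\Big).$$
Hence, for $\sigma\ne\pi$,
$$F_\pi(\sigma)-F_\pi(\pi)=\frac{\eta^2}{2s}\sum_j(\sigma(j)-\pi(j))^2\ge\frac{\eta^2}s.\tag{2}$$
This proves the claim about $1$-valid sets.

For general $h$, let $\nu=3^{-s}(1-\eta\Sigma_s)/s$. This is the number of solutions of the set together with its context, and it does not depend on $\pi$. Take $h$ mutually independent copies of the set, numbered $g=0,\ldots,h-1$. Give copy $g$ the context of a permutation $\pi_g$, and multiply all costs in this copy and its context by $\nu^{-g}$. The union of the copies is contracting, and its table does not depend on the $\pi_g$.

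The $cn$ values of copy $g$ and its context are multiplied by $\nu^g$. Since $\nu<3^{-s}$, Equation 1 puts them all below those of copy $g+1$ and its context. By Lemma 1, the cheapest ordering with given projections $\sigma_g$ on the copies treats the copies one after another. Its cost is $\sum_gF_{\pi_g}(\sigma_g)$.

The minimum cost is at most $2sh$. By Equation 2, a candidate with $\sigma_g\ne\pi_g$ for at least half of the copies has ratio at least $1+\eta^2/(4s^2)=1+1/(400s^6)$. One candidate can thus serve at most $2^h(s!)^{h/2}$ of the $(s!)^h$ contexts. □

### 4.2 The Threshold at *e*

Let $\Gamma$ be a finite set of numbers with least element $1$ and greatest element $X$. A *bidding sequence* $\beta$ is an increasing sequence in $\Gamma$ that ends with $X$. For a target $z\in\Gamma$, let $pay(\beta,z)$ be the sum of its bids up to and including the first one that is at least $z$.

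The cases $m=1$ and $m=\infty$ of the next lemma are the known lower bounds for bidding (Chrobak et al., 2008). Appendix A proves all cases together.

**Lemma 5** *Let $m\in\{1,2,\ldots,\infty\}$ and $1\le\rho<\rho_m$. There is a set $\Gamma$ with the following property. For every non-empty collection of at most $m$ bidding sequences, some distribution of $z\in\Gamma$ gives $\mathbb E[pay(\beta,z)/z]>\rho$ for every $\beta$ in the collection.*

A list of candidates can do well on a single target, because different members can anticipate different targets. A context, however, can pose many bidding problems at once, and one candidate must answer all of them.

**Theorem 5**

1. *For every finite $m$ and $1\le\rho<\rho_m$, some contracting set has no $\rho$-valid set of at most $m$ candidates.*
2. *For every fixed $1\le\rho<e$, we have $M(d,\rho)\ge2^{\Omega(d)}$.*

**Proof:** For the second claim put $m=\infty$. Choose $\hat\rho\in(\rho,\rho_m)$, and take $\Gamma$ from Lemma 5 for $\hat\rho$. Choose $\delta\in(0,1)$ with
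$$\frac{1-\delta}{1+\delta}(\hat\rho-\delta)>\rho.$$

*The set.* Let $K=X/\delta$ and $d=h|\Gamma|$, where $h\ge1$. Let $x_1<\cdots<x_d$ list the numbers $K^gz$ with $1\le g\le h$ and $z\in\Gamma$. The indices with the same $g$ form *group $g$*. Let $top(\mathcal B)$ be the largest index in $\mathcal B\subseteq\{A_1,\ldots,A_d\}$, or $0$ for the empty set. Define the contracting table
$$N(\mathcal B)=R^{-2\,top(\mathcal B)},\qquad w(A_i|\mathcal B)=x_i,$$
where $R$ is sufficiently large in terms of $h$, $\Gamma$ and $\delta$.

*The contexts.* Choose a target $z_g\in\Gamma$ for each group, and let $t_g$ be the index with $x_{t_g}=K^gz_g$. Put $G_g=x_{t_1}/x_{t_g}$. The context consists of $Z_1,\ldots,Z_h$, where $Z_g$ has cost $R^{2t_g-1}$. For $g<h$, the subgoal $Z_g$ has $G_{g+1}/G_g\le\delta$ solutions, and $Z_h$ has $1/R$ solutions.

Consider an ordering that begins with $\langle A_{t_1},Z_1,\ldots,A_{t_h},Z_h\rangle$. Each $A_{t_g}$ has charge $x_{t_1}$, and every other charge is at most $x_d/R$. For large $R$, the minimum cost is therefore at most $(1+\delta)h\,x_{t_1}$.

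*The cost of a candidate.* Fix a candidate $\vec O$. Let $W_g$ be the cost of its shortest prefix with $top\ge t_g$, and let $W_0=0$. We claim that every ordering with projection $\vec O$ costs at least
$$(1-\delta)\,x_{t_1}\sum_gW_g/x_{t_g}.\tag{3}$$

Call $Z_g$ *premature* if it is executed while $top<t_g$. The first premature subgoal cannot be preceded by $Z_h$, so its context factor is at least $1/x_d$. Its charge is then at least $R/x_d$, which exceeds (3) for large $R$.

If no subgoal is premature, then among the context subgoals only $Z_1,\ldots,Z_{g-1}$ can precede a subgoal counted in $W_g$. Such a subgoal has context factor at least $G_g$. With $G_{h+1}=0$, the total cost is at least
$$\sum_gG_g(W_g-W_{g-1})=\sum_g(G_g-G_{g+1})W_g\ge(1-\delta)\sum_gG_gW_g.$$
This proves (3). There are finitely many candidates and choices of targets, so one value of $R$ suffices for all of them.

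*The reduction to bidding.* Call a subgoal of $\vec O$ a *record* if its index exceeds all earlier indices. Let $\beta_g(\vec O)$ consist of $X$ and the numbers $x_i/K^g$ for the records $A_i$ in group $g$.

The prefix defining $W_g$ contains all records with index below $t_g$, and it ends with a record. This last record either supplies the first bid that reaches $z_g$, or belongs to a later group and has work above $K^gX$. In both cases $W_g\ge K^g\,pay(\beta_g(\vec O),z_g)$. The ratio achieved by $\vec O$ is thus at least
$$\frac{1-\delta}{1+\delta}\cdot\frac1h\sum_{g=1}^h\frac{pay(\beta_g(\vec O),z_g)}{z_g}.\tag{4}$$

*The choice of targets.* Let $\mathcal C$ have at most $m$ members. For each group $g$, apply Lemma 5 to $\{\beta_g(\vec O):\vec O\in\mathcal C\}$. Draw the targets $z_g$ independently from the resulting distributions.

For a fixed candidate, the summands in (4) are independent, have means above $\hat\rho$, and lie in $[0,H]$, where $H=\sum_{z\in\Gamma}z$. By Hoeffding's inequality, their average is at most $\hat\rho-\delta$ with probability at most $\exp(-2h\delta^2/H^2)$. Therefore, if
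$$|\mathcal C|<\exp(2h\delta^2/H^2),$$
some context gives every candidate a ratio above $\rho$.

The quantities $\Gamma$, $H$ and $\delta$ do not depend on $h$. For finite $m$, a large $h$ proves the first claim. For $m=\infty$, the bound is exponential in $h$, and hence in the number of subgoals. □

### 4.3 Sets That Are Not Monotone

The definition of a monotone set asks $N$ and $w$ to move in the same direction. If they move in opposite directions, approximation may save nothing.

**Proposition 2** *For every $d\ge2$ and $\rho\ge1$ there is a set of $d$ subgoals, with $N$ decreasing and $w$ increasing, for which every $\rho$-valid set contains all $d!$ orderings. There is also such a set with $N$ increasing and $w$ decreasing.*

**Proof:** Let $R>(2d-1)\rho$, and define
$$N(\mathcal B)=R^{-|\mathcal B|},\qquad w(A_i|\mathcal B)=R^{\,i+d|\mathcal B|}.$$
Given a permutation $\pi$, put $v_j=R^{\pi(j)+d(j-1)}$. For $j<d$, let $Z_j$ have cost $v_jR^j$ and $v_j/v_{j+1}<1$ solutions. In the ordering $\langle A_{\pi(1)},Z_1,\ldots,Z_{d-1},A_{\pi(d)}\rangle$, all $2d-1$ charges equal $v_1$.

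Take an ordering whose projection is given by $\sigma\ne\pi$. Suppose that some $Z_j$ is preceded by fewer than $j$ of the $A_i$, and take the first such subgoal. The context subgoals before it have smaller indices, so its context factor is at least $v_1/v_j$. Its charge is at least $Rv_1$.

Otherwise, choose $j$ with $\sigma(j)>\pi(j)$. The context factor at $A_{\sigma(j)}$ is at least $v_1/v_j$, and its charge is again at least $Rv_1$. In both cases the ratio exceeds $\rho$.

The second set is obtained by reversal (Lemma 2). □

### 4.4 Proof of the Main Theorem

**Proof of Theorem 1:** Part 1 is trivial for $d=1$, and otherwise follows from Theorem 4 with $h=1$ and $s=d$. Part 3 follows from Theorem 2 and, when $m>1$, from the first claim of Theorem 5 applied to $m-1$.

For Part 2, let $\mu=\min\{d,1/\varepsilon\}$. The upper bound follows from
$$M(d,1+\varepsilon)\le\min\{d!,\,(32/\varepsilon)^{7d}\}.$$
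For the lower bound, suppose first that $\mu\ge401\cdot3^6$. Apply Theorem 4 with $s=\lfloor(\mu/401)^{1/6}\rfloor$ and $h=\lfloor d/s\rfloor$. Then $3\le s\le d$ and $\varepsilon<1/(400s^6)$, so
$$\ln M(d,1+\varepsilon)\ge\frac h2\ln\frac{s!}4=\Omega(d\ln\mu).$$
For smaller $\mu$, Theorem 5 gives $\ln M(d,1+\varepsilon)\ge\ln M(d,\bar\rho)=\Omega(d)$, which suffices. □

## 5. Discussion

### 5.1 Practical Issues

When a goal splits into independent monotone subsets, Theorem 2 and Proposition 1 give an approximate analogue of merge sorting. One ordering per subset and a single merge yield at most four times the minimum cost, for any number of subsets. The sequences $Best(x)$ can be read from the usual dynamic program over subsets, which takes $O(d\,2^d)$ arithmetic operations for a subset of size $d$.

Proposition 1 concerns one division of the goal. We do not claim the same ratio when candidates are pruned again at every level of a recursive division.

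Ledeniov and Markovitch (1998, Section 4.8) suggest that identifying equal nodes of the divisibility tree lowers the worst-case time of the DAC algorithm on $n$ subgoals to $O(n^22^n)$. Theorem 4 limits this suggestion. An exact method that lists the candidates of a subset without inspecting its context must sometimes list $d!$ of them, in a goal of only $2d-1$ subgoals. For monotone subsets, Theorem 3 restores a single-exponential number of candidates at any fixed positive tolerance.

Our lower bounds range over all tables in the stated classes. Narrower classes, such as tests whose cost per call is fixed, may admit smaller candidate sets.

### 5.2 Conclusions

For monotone subsets, the number of candidates needed is factorial for exact ordering, exponential for fixed ratios strictly between $1$ and $e$, and constant above $e$. In the last range we have determined the constant exactly.

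Two quantitative questions remain. We have not determined the base of the exponential in the middle range. At $\rho=e$ itself, Theorems 3 and 5 show that $M(d,e)$ is unbounded and at most exponential, but we do not know its rate of growth.
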